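# The Information Needed to Outperform Rate Learning in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler that learns only the average arrival rates can be throughput-optimal, but its queues can be much longer than necessary. We ask how much it must know to do better. For single-hop networks with static connectivity and independent Bernoulli arrivals, we measure this by the mutual information rate between arrivals and schedules, which lower bounds the feedback of any implementation. Every fixed network with load $1-\epsilon$ has a threshold at $\epsilon^2$ bits per slot as $\epsilon\to0$. With $o(\epsilon^2)$ bits, no policy improves to leading order on a non-randomized form of rate learning. With $\omega(\epsilon^2)$ bits, every policy can be matched to leading order. For all information budgets, a convex program and the full-information optimum determine the heavy-traffic backlog up to a universal constant. For large backlog targets far from both extremes, the least information follows an inverse-square law with the exact constant $3.787\ldots$. Finally, for large, heavily and uniformly loaded cross-bar switches, we find the optimal delay to first order as a function of the feedback per port, away from the threshold. The policies with positive feedback rate use the arrival rates; the lower bounds hold whether or not these are known.

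## I. Introduction

Scheduling decisions are often made away from the queues that they serve. The arbiter of a switch and the base station of a cell know the backlogs only through control messages. Max-weight [2] assumes that this knowledge is complete in every slot. Promponas et al. [1] proposed the opposite design, "schedule as you learn" (SYL): learn an average service rate, and select schedules that deliver it without consulting the backlogs. Their experiments show that SYL keeps the queues stable, with larger backlogs than max-weight.

A toy example shows how large the difference can be. A server transmits one packet per slot and is shared by $n$ flows of rate $(1-\epsilon)/n$. If it knows which queues are non-empty, the total backlog for small $\epsilon$ is about $(1-1/n)/(2\epsilon)$. If it knows only the rates and visits the queues in turn, the backlog is $n$ times larger. Suppose now that the queues can send the server one bit every thousand slots. Which of the two backlogs is within reach?

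Answering this requires a lower bound for all signaling schemes, including those that use the timing of messages or encode many queues jointly. The bound must also account for the mechanism behind rate learning: a scheduler can make up for missing information by offering service that goes unused. We quantify this exchange between information and spare capacity. The contributions, all for independent Bernoulli arrivals, are:

- **A threshold for every fixed network in heavy traffic** (Theorem 1). A non-randomized SYL policy is optimal to leading order among all policies that use $o(\epsilon^2)$ bits per slot. With $\omega(\epsilon^2)$ bits and known rates, any policy can be matched flow by flow to leading order.
- **The whole heavy-traffic tradeoff up to a constant** (Theorem 2). The constant does not depend on the topology, the number of flows, or their priorities.
- **An exact law between the extremes** (Theorem 3). For large targets $x_i$, well above the full-information backlogs and well below what spare capacity provides, the least information is $(\kappa+o(1))\sum_i\lambda_i(1-\lambda_i)/x_i^2$ nats per slot. Here $\lambda_i$ is the rate of flow $i$, and $\kappa=3.787\ldots$ comes from the Airy function.
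- **The delay of a large cross-bar switch as a function of its feedback** (Theorem 4). For uniform traffic with $\sqrt{\log N/N}\ll\epsilon\ll1$ and bounded feedback per port, the result is exact to first order on both sides of the threshold.

Sec. II reviews earlier work, and Sec. III collects the tools. Sec. IV defines the problem and its two extreme cases. Sec. V contains the general results and their limitations, and Sec. VI treats the cross-bar switch. Sec. VII concludes. The Appendix gives the proofs.

## II. Background and Related Work

Scheduling with complete backlog information has been studied extensively since [2]; see [5], [6] for the backlog of cross-bar switches. Neely, Modiano and Cheng [4] showed that backlog-independent scheduling of an $N\times N$ switch has delay of order at least $N$, whereas batching achieves order $\log N$ at a fixed load. Theorem 4 describes how delay falls as information is added.

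Gallager [3] first treated control overhead as a rate–distortion problem. For a Poisson source of rate $\lambda$ and mean delay $d$, he obtained the lower bound $-\log(1-e^{-\lambda d})$ per message, without requiring causal encoding. Later work relates information to the capacity region [7], to privacy in scheduling [9], and to cost in linear control [10]. In load balancing, Mendelson and Xu [8] give schemes whose message rate falls quadratically in the tolerated error about the queues.

The closest technical work is by Li, Khisti and Mahajan [11], on hiding electricity demand with a finite battery. They show that the least leakage is a minimum of entropy differences, and they give a policy whose output has the same law as its input. The function in (8), the release rule in Algorithm 2, and bound (9) without unused service are theirs, adapted from a battery to a queue. Their converse relies on conservation of charge. It fails for a scheduler, since rate learning has finite backlog at zero information rate. Our converses that allow unused service, their sharp constants, and the network theorems are new to our knowledge.

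We also borrow three proof ideas: smoothing a distribution to make entropy Lipschitz [12], decoupling random variables with small mutual information [13], and using convexity to show that regular service is best [14].

## III. Preliminaries

### A. Notation

Vector inequalities $\preceq,\prec$ and the positive part $[\cdot]^+$ are component-wise. We write $A^k=(A_1,\dots,A_k)$. Entropy and mutual information are denoted by $H$ and $I$. Logarithms are natural unless indicated, so one bit counts as $\log2$ nats. We write $f\sim g$ if $f/g\to1$.

### B. Service at a constant rate

Let $\xi_1,\xi_2,\dots$ be bounded and i.i.d., with mean zero, variance $\sigma^2$, and $\xi_1\ge-K$. For $\delta>0$, the maximum $M=\sup_{j\ge0}(\xi_1+\dots+\xi_j-j\delta)$ satisfies Kingman's bounds [15]:

$$\frac{\sigma^2}{2\delta}-\frac K2\le\mathbf E[M]\le\frac{\sigma^2}{2\delta}.\tag{1}$$

Indeed, squaring Lindley's recursion gives $2\delta\,\mathbf E[M]=\sigma^2+\delta^2-\mathbf E[W^2]$, where the unused service $W\in[0,K+\delta]$ has mean $\delta$.

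A convex combination $\mu=\sum_jw_js_j$ of at most $n+1$ vectors in $\{0,1\}^n$ can be delivered without randomization by the *credit rule*, a greedy form of chairman assignment [17]. In each slot, add $w_j$ to the credit of every $s_j$, select a vector with the largest credit, and subtract one from that credit. The credits start at zero, sum to zero, and stay above $-1$. Hence, over any interval, each component of the selected vectors sums to within $2(n+1)$ of its target.

### C. Channel simulation

We use the following consequence of the strong functional representation lemma [16]. Let $Z$ be discrete and $F=I(Y;Z)<\infty$. An encoder that sees $Y$ and shares an independent random seed with a decoder can make the decoder produce $Z$ with exactly the prescribed conditional law. It needs one prefix-free word of expected length at most $F'+\log_2(1+F')+5$ bits, where $F'=F/\log2$. In nats, this is at most

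$$F+\log(1+F)+4.\tag{2}$$

### D. The Airy constant

Let $-a=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and set

$$\kappa:=8a^3/27=3.787\ldots$$

The operator $-d^2/dx^2+x$ on $(0,\infty)$, with a zero boundary condition, has lowest eigenvalue $a$ and eigenfunction $\mathrm{Ai}(x-a)$. Applying its Rayleigh inequality to all dilations of a function $F$ with $F(0)=0$ gives

$$\int_0^\infty F'^2\,\Big(\int_0^\infty xF^2\Big)^2\ge\frac\kappa2\Big(\int_0^\infty F^2\Big)^3,\tag{3}$$

with equality for the eigenfunction.

## IV. Problem Formulation

There are $n$ queues, with $Q_1=0$ and

$$Q_{k+1}=[Q_k+A_k-S_k]^+,\qquad k=1,2,\dots$$

Equivalently, for each flow $i$,

$$Q_{k+1,i}=\max_{0\le j\le k}\ \sum_{t=k-j+1}^k(A_{t,i}-S_{t,i}).\tag{4}$$

The arrivals $A_{k,i}$ are independent Bernoulli variables with means $\lambda_i\in(0,1)$ and variances $v_i=\lambda_i(1-\lambda_i)$. The schedule $S_k$ belongs to a set $\mathcal S\subseteq\{0,1\}^n$ that is closed under replacing ones by zeros. The capacity region is $\Lambda=\mathrm{conv}(\mathcal S)$, and $\lambda$ lies in its interior.

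A policy $\pi$ selects $S_k$ as a function of $A^k$ and of a random seed independent of the arrivals. Given weights $c\succ0$, its backlogs and cost are

$$q_i(\pi)=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbf E[Q_{k,i}],\qquad C(\pi)=\sum_ic_iq_i(\pi).$$

A large $c_i$ marks a latency-sensitive flow. The *information rate* of the policy is

$$R(\pi)=\limsup_{T\to\infty}\frac1T\,I(A^T;S^T).\tag{5}$$

To describe an implementation, partition the queues into *nodes*. In predetermined slots, each node sends a prefix-free binary word that depends on its arrivals so far and on the seed. The code may depend on the seed. The scheduler uses only the seed and the words, so any acknowledgment it receives counts as a word. The *feedback rate* is the long-run expected length of the words per slot, in nats.

The quantity $I(A^T;S^T)$ is at most the entropy of the words given the seed. Thus the feedback rate of every implementation is at least $R(\pi)$.

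### A. The backlogs are known

Without an information constraint, the optimal cost is $C^\star=\inf_\pi C(\pi)$. We use it as a benchmark and do not need to compute it.

### B. The backlogs are not known

By (1), service at a constant rate $\mu\succ\lambda$ gives flow $i$ a backlog of about $v_i/(2(\mu_i-\lambda_i))$. This suggests learning the solution of the convex program

$$B=\min_{\mu\in\Lambda,\ \mu\succ\lambda}\ \sum_i\frac{c_iv_i}{2(\mu_i-\lambda_i)}.\tag{6}$$

> **Algorithm 1: Non-randomized SYL**
>
> Idle in slot 1. In each epoch $2^j\le k<2^{j+1}$, $j\ge1$:
> 1. Each queue reports its number of arrivals so far. Form the empirical rate $\hat\lambda$.
> 2. If $\hat\lambda$ is in the interior of $\Lambda$, let $\hat\mu$ solve (6) for $\hat\lambda$. Otherwise, set $\hat\mu=0$.
> 3. Decompose $\hat\mu$ into at most $n+1$ schedules, and apply the credit rule.

**Proposition 1.** *Algorithm 1 does not use $\lambda$, has feedback rate zero, and has cost at most $B+4(n+1)\sum_ic_i$.*

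In comparison, sampling schedules independently with mean $\mu$, as in the randomized policy of [1], gives backlog $v_i/(\mu_i-\lambda_i)-\lambda_i$. This is asymptotically twice as large.

## V. Main Results

We first measure the uncertainty that one slot of arrivals adds to a queue. Let $X$ have law $p$ on the integers, and let $A$ be an independent Bernoulli variable with mean $\lambda$ and variance $v$. Define

$$J_\lambda(p)=I(A;X+A)=H(X+A)-H(X),\tag{7}$$

$$\Phi_\lambda(x)=\min\{J_\lambda(p):X\ge0,\ \mathbf E[X]\le x\}.\tag{8}$$

Over the same laws, define

$$\varphi(x)=\min_p\sum_{y\ge0}p(y)\log\frac{p(y)}{p(y+1)}.$$

**Lemma 1.** *The function $\Phi_\lambda$ is convex, non-increasing, and lower semicontinuous. Moreover:*

*(a) As $x\to\infty$, $\Phi_\lambda(x)\sim\kappa v/x^2$, uniformly for $\lambda$ bounded away from $1$.*

*(b) As $\lambda\downarrow0$, $\Phi_\lambda(x)/\lambda$ increases to $\varphi(x)$. The function $\varphi$ is a continuous decreasing bijection of $(0,\infty)$, with $\log(1/x)\le\varphi(x)\le\log(1+1/x)$, and $\varphi(x)\sim\kappa/x^2$ as $x\to\infty$.*

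A stable policy must remove uncertainty as fast as it is created. It can acquire information, or it can offer extra service and let the queue run empty. The next lemma bounds what the two achieve together. It holds at every load.

**Lemma 2.** *Let $\pi$ have finite backlogs. There are $\delta\succeq0$ with $\lambda+\delta\in\Lambda$, and $R_i\ge0$ with $\sum_iR_i\le R(\pi)$, such that $q_i=q_i(\pi)$ satisfies*

$$R_i\ge\Phi_{\lambda_i}(q_i)-\delta_i\log\frac{e(\lambda_i+\delta_i)}{\delta_i},\tag{9}$$

$$R_i\ge\frac{(1-\theta)\kappa v_i}{(q_i+5/\theta)^2}-\theta\delta_i,\tag{10}$$

$$q_i\ge\frac{v_i}{2d}\Big(1-4e^{-d^2\tau/(4v_i)}\Big)-2\tau\sqrt{v_iR_i}-\frac12\tag{11}$$

*for all $i$, all $\theta\in(0,1)$, all positive $d\ge\delta_i$, and all integers $\tau\ge1$. The last term of (9) is zero when $\delta_i=0$.*

Here $\delta_i$ is the rate of service that flow $i$ is offered and does not use.

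In the other direction, we can reduce the information used by any policy. Each queue converts its arrivals into requests that have the same law but reveal little about them.

> **Algorithm 2: Scheduling from filtered requests**
>
> **Input:** a policy $\pi$, and laws $p_i$ attaining $\Phi_{\lambda_i}(x_i)$.
>
> Draw independent counters $X_{1,i}$ with laws $p_i$. In each slot $k$:
> 1. For each $i$, with $y=X_{k,i}+A_{k,i}$, set $Z_{k,i}=1$ with probability
> $$\frac{\lambda_ip_i(y-1)}{\lambda_ip_i(y-1)+(1-\lambda_i)p_i(y)},$$
> and set $Z_{k,i}=0$ otherwise.
> 2. Set $X_{k+1}=X_k+A_k-Z_k$.
> 3. Give $Z_k$ to $\pi$ as its arrival vector, and use the schedule it selects.

**Lemma 3.** *Algorithm 2 has backlogs at most $q_i(\pi)+x_i$ and information rate at most $\sum_i\Phi_{\lambda_i}(x_i)$. Flows whose arrivals $\pi$ ignores need no filter and incur neither term.*

*For any partition into nodes and any integer $\tau\ge1$, it has an implementation with additional backlog $\lambda_i\tau$, in which a node has feedback rate at most*

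$$F+\frac{\log(1+\tau F)+4}{\tau},$$

*where $F$ is the sum of $\Phi_{\lambda_i}(x_i)$ over the queues of that node.*

Our first two theorems concern the standard heavy-traffic regime.

**Assumption 1.** The set $\mathcal S$ and the weights $c$ are fixed. The rate is $\lambda=(1-\epsilon)\nu$ with $\epsilon\to0$, where $\nu$ is a fixed boundary point of $\Lambda$ and $0<\nu_i<1$ for all $i$.

Both $B$ and $C^\star$ are then of order $1/\epsilon$. For the upper bound, take $\mu=\nu$ in (6) and use Proposition 1. For the lower bound, take a normal $w\succeq0$ to $\Lambda$ at $\nu$. Then $\langle w,Q_k\rangle$ dominates a single queue with increments $\langle w,A_k-\nu\rangle$, to which (1) applies.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) If $R(\pi_\epsilon)=o(\epsilon^2)$, then $C(\pi_\epsilon)\ge B-o(1/\epsilon)$. Hence Algorithm 1 is optimal to leading order among these policies.*

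*(b) Let $R_\epsilon/\epsilon^2\to\infty$. For any policies $\pi_\epsilon$, there are policies $\pi'_\epsilon$, using $\lambda$, with feedback rate at most $R_\epsilon$ and*

$$q_i(\pi'_\epsilon)\le q_i(\pi_\epsilon)+o(1/\epsilon)\qquad\text{for all }i.$$

*Each queue is a separate node and sends fixed-length words.*

To cover all budgets, let $C_R=\inf\{C(\pi):R(\pi)\le R\}$, where policies may use $\lambda$. Consider the convex program

$$\Psi(R)=\min\Big\{\sum_i\frac{c_iv_i}{\delta_i+\sqrt{v_iR_i}}\ :\ \delta\succeq0,\ \lambda+\delta\in\Lambda,\ R_i\ge0,\ \sum_iR_i\le R\Big\}.$$

**Theorem 2.** *Under Assumption 1, for any budgets $R=R_\epsilon\ge0$,*

$$\max\Big\{C^\star,\frac{\Psi(R)}6\Big\}-O(1)\le C_R\le2C^\star+16\,\Psi(R)+o(1/\epsilon).$$

Thus, up to universal constants, an information rate $R_i$ is worth as much to flow $i$ as a spare service rate $\sqrt{v_iR_i}$, until the cost reaches $C^\star$.

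In large networks, $B/C^\star$ can be large. We can then find the exact constant between the two extremes.

**Theorem 3.** *Consider a sequence of networks with known rates $\lambda_i\le1/2$, and backlog targets with $\min_ix_i\to\infty$. Suppose that*

*(i) some policies satisfy $\max_iq_i(\pi)/x_i\to0$, and*

*(ii) $\max\{\sum_i\delta_i/x_i:\delta\succeq0,\ \lambda+\delta\in\Lambda\}=o(\sum_iv_i/x_i^2)$.*

*Then*

$$\inf\{R(\pi):q_i(\pi)\le x_i\text{ for all }i\}\ \sim\ \kappa\sum_i\frac{v_i}{x_i^2}.$$

Condition (i) says that the targets are easy with full information. Condition (ii) says that they are far below what spare capacity alone provides.

**Example 1.** For the server of Sec. I with a common target $x\to\infty$, the conditions hold when $1/(n\epsilon)\ll x\ll1/\epsilon$. The least information rate is then asymptotic to $\kappa/x^2$. Halving the backlog takes four times as much information.

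The results have the following limitations.

- (i) The network is single-hop with static connectivity, and the arrivals are independent and Bernoulli.
- (ii) Only Algorithm 1 learns $\lambda$. The other policies are tuned to it.
- (iii) The upper bounds in Theorems 2 and 3 concern the information rate. Converting them into transmitted bits incurs the overhead in Lemma 3. Theorems 1 and 4 count transmitted bits.
- (iv) For budgets of order exactly $\epsilon^2$, we determine the optimal cost only up to a constant factor.

## VI. The Cross-Bar Switch

Consider an $N\times N$ switch, whose schedules are the matchings between inputs and outputs. Each of its $N^2$ flows has the known rate $(1-\epsilon)/N$. Each input port is a node and shares a random seed with the scheduler. Following Little's law, we define the mean delay as $\sum_iq_i/\sum_i\lambda_i$. Let $D(b)$ be its infimum when every input port has feedback rate at most $b$.

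**Theorem 4.** *Let $N\to\infty$ and $\epsilon\to0$ with $N\epsilon^2/\log N\to\infty$, and let $b=b_N\ge0$ be bounded. Then*

$$D(b)\sim\begin{cases}\dfrac N{2\epsilon}&\text{if }b/\epsilon^2\to0,\\[8pt]N\varphi^{-1}(b)&\text{if }b/\epsilon^2\to\infty.\end{cases}$$

*The lower bounds hold for every policy with information rate at most $Nb$, even if one encoder sees all the queues.*

For $\epsilon^2\ll b\ll1$, the delay is asymptotic to $N\sqrt{\kappa/b}$. Lemma 1 also gives

$$e^{-b}\le\varphi^{-1}(b)\le\frac1{e^b-1}.$$

For instance, with four bits per port per slot, the optimal delay is asymptotically between $N/16$ and $N/15$. Each further bit roughly halves it.

## VII. Conclusions

Non-randomized rate learning is optimal in heavy traffic, to leading order, whenever the scheduler obtains $o(\epsilon^2)$ bits per slot. With known rates, $\omega(\epsilon^2)$ bits suffice to match any policy in a fixed network. Large networks can have a wide range between these performance levels, in which the required information follows an exact inverse-square law. The exact curve at the threshold, where information and unused service contribute comparably, remains open.

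## Appendix

We omit the flow index when an argument concerns one flow.

### A. Proof of Proposition 1

The reports use $O(n\log^2T)$ bits by time $T$, so the feedback rate is zero.

Extend the objective of (6) by $+\infty$ when $\mu\not\succ\lambda$. It is jointly continuous in $(\lambda,\mu)$, and strictly convex in $\mu$ where finite. Its minimizer $\mu^\star$ is therefore unique and continuous in $\lambda$.

Fix a small $\eta>0$. By Hoeffding's inequality, with probability $1-o(1/k)$, every epoch that meets $[\sqrt k,k]$ has $\hat\mu\succeq\mu^\star-\eta\mathbf 1$. On this event, consider the service to flow $i$ in the last $j$ slots up to $k$, for large $k$.

- If $j\le k/2$, these slots meet at most two epochs. The service is at least $(\mu_i^\star-\eta)j-4(n+1)$.
- If $j>k/2$, it is at least $(\mu_i^\star-\eta)j-\sqrt k-O(n\log k)\ge(\mu_i^\star-2\eta)j$.

Off the event, $Q_{k+1,i}\le k$. Equations (4) and (1) now give

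$$q_i\le\frac{v_i}{2(\mu_i^\star-\lambda_i-2\eta)}+4(n+1).$$

Let $\eta\to0$. ∎

### B. A smoothing inequality

Write $J_\lambda(p)=\sum_ye_\lambda(p(y-1),p(y))$, where

$$e_\lambda(s,t)=\lambda s\log s+(1-\lambda)t\log t-u\log u,\qquad u=\lambda s+(1-\lambda)t.$$

The second derivative of $s\log s$ is $1/s$, so Taylor's theorem gives

$$\frac{v(s-t)^2}{2\max(s,t)}\le e_\lambda(s,t)\le\frac{v(s-t)^2}{2\min(s,t)}.\tag{12}$$

Let $G_\theta$ have probabilities proportional to $e^{-\theta|y|}$ on the integers.

**Lemma 4.** *Let $0<\theta<1$. Let $X\ge0$ be integer-valued, independent of $G_\theta$, with mean at most $x$. The law $p$ of $X+G_\theta$ satisfies*

$$J_\lambda(p)\ge\frac{(1-\theta)\kappa v}{(x+5/\theta)^2}.$$

*Proof.* Consecutive values of $p$ differ by a factor of at most $e^\theta$, and $p(y)=p(0)e^{\theta y}$ for $y\le0$. Set

$$f=\sqrt p,\qquad\mathcal E=\sum_y(f(y)-f(y-1))^2,\qquad L=\coth(\theta/4).$$

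By (12) and $(s-t)^2\ge4\sqrt{st}\,(\sqrt s-\sqrt t)^2$,

$$J_\lambda(p)\ge2ve^{-\theta/2}\mathcal E.\tag{13}$$

Also, $|f(y)-f(y-1)|\le(f(y)+f(y-1))/L$. Hence $\mathcal E\le4/L^2\le\theta^2/4$.

Define $F$ on $[-L,\infty)$ by linear interpolation of $F(-L)=0$ and $F(y)=f(y)$ for integers $y\ge0$. We estimate the three integrals in (3).

The terms of $\mathcal E$ with $y\le0$ sum to $p(0)/L$. Therefore $\int F'^2=\mathcal E$.

Next, $\sum_{y\le0}p(y)=p(0)\big(\frac12+\frac{L+1/L}4\big)\le p(0)\big(\frac12+\frac L3\big)$, because $L\ge4$. Integrating each linear piece gives

$$m:=\int F^2\ge p(0)\Big(\frac L3+\frac12\Big)+\sum_{y\ge1}p(y)-\frac{\mathcal E}6\ge1-\frac{\theta^2}{24}.$$

Finally, on $[0,\infty)$ the function $F^2$ lies below the linear interpolation of $p$. Since $\mathbf E[G_\theta^+]=1/(2\sinh\theta)$,

$$\int(z+L)F(z)^2\,dz\le Lm+\beta,\qquad\beta:=x+\frac1{2\theta}+\frac16.$$

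Apply (3) after shifting by $L$. The ratio $m^3/(Lm+\beta)^2$ increases with $m$. Also, $L\le4/\theta+\theta/12$, so $L+\beta\le x+5/\theta$. Thus

$$\mathcal E\ge\frac\kappa2\,\frac{(1-\theta^2/24)^3}{(x+5/\theta)^2}.$$

Combine this with (13) and $e^{-\theta/2}(1-\theta^2/24)^3\ge1-\theta$. ∎

### C. Proof of Lemma 1

Mutual information is convex in the channel, so $J_\lambda$ is convex. It is lower semicontinuous as a sum of non-negative continuous terms. The laws on the non-negative integers with mean at most $x$ form a compact set. These facts give attainment of the minimum and the first assertions.

*(a)* Adding independent noise can only decrease $I(A;X+A)$. The lower bound therefore follows from Lemma 4 with $\theta=x^{-1/2}$.

For the upper bound, fix $\eta>0$. Approximate the extremal function of (3) by a continuously differentiable $F$ that is positive on $(0,\infty)$, proportional to $z$ near zero, and proportional to $e^{-z}$ for large $z$. We can arrange that

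$$\int F^2=1,\qquad\int F'^2\Big(\int zF^2\Big)^2\le(1+\eta)\frac\kappa2.$$

Let $p(y)$ be proportional to $F((y+1)/L)^2$ for $y\ge0$, and let $L\to\infty$. The mean of $p$ is asymptotic to $L\int zF^2$.

The boundary term is $e_\lambda(0,p(0))\le\lambda p(0)=O(vL^{-3})$, uniformly for $\lambda$ bounded away from one. For the other terms, use the upper bound in (12). The ratios of consecutive values of $p$ are uniformly bounded above and below, and they tend to one when $y/L$ stays in a compact subset of $(0,\infty)$. Dominated convergence gives

$$J_\lambda(p)\le(2+o(1))\,vL^{-2}\int F'^2.$$

Choose $L$ so that the mean is $x$, and let $\eta\to0$.

*(b)* The function $e_\lambda(s,t)$ is concave in $\lambda$ and vanishes at $\lambda=0$. Hence $e_\lambda(s,t)/\lambda$ increases to $s\log(s/t)-s+t$ as $\lambda\downarrow0$. Summing shows that $J_\lambda(p)/\lambda$ increases to the objective defining $\varphi$. For an increasing family of lower semicontinuous functions on a compact set, the minima converge to the minimum of the limit. This proves the convergence, and the uniformity in (a) gives $\varphi(x)\sim\kappa/x^2$.

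A geometric law gives $\varphi(x)\le\log(1+1/x)$. By the log-sum inequality, the objective is at least $-\log(1-p(0))\ge\log(1/x)$. Thus $\varphi$ is finite, positive and convex, with limits $\infty$ at zero and $0$ at infinity. It is therefore continuous and strictly decreasing. ∎

### D. Proof of Lemma 2

Choose a subsequence of horizons $T$ along which $T^{-1}\sum_k\mathbf E[S_k]$ converges to some $\mu\in\Lambda$, and each $T^{-1}I(A_i^T;S_i^T)$ converges to some $R_i$. The flows are independent, so $\sum_iI(A_i^T;S^T)\le I(A^T;S^T)$. Hence $\sum_iR_i\le R(\pi)$.

Fix a flow, and write $Q_{k+1}=Q_k+A_k-S_k+W_k$. The unused service satisfies $W_k\in\{0,1\}$ and $W_k\le S_k$. A queue grows by at most one per slot, so $\sum_{k\le T+1}Q_k\ge Q_{T+1}^2/2$. Finite backlog therefore implies $\mathbf E[Q_{T+1}]=O(\sqrt T)$. It follows that

$$\frac1T\sum_{k\le T}\mathbf E[W_k]\to\delta:=\mu-\lambda\ge0.$$

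*Entropy balance.* Let $G$ be either zero or a copy of $G_\theta$ independent of everything else. Put $X_k=Q_k+G$. Since $X_k+A_k$ is a function of $(A^T,G,S^{k-1})$, the chain rule gives

$$\begin{aligned}I(A^T;S^T)&=\sum_kI(A^T,G;S_k\mid S^{k-1})\\&\ge\sum_k\big[H(X_k+A_k\mid S^{k-1})-H(X_{k+1}-W_k\mid S^k)\big].\end{aligned}$$

The arrival $A_k$ is independent of $(X_k,S^{k-1})$. If $p_k$ is the law of $X_k$, then

$$H(X_k+A_k\mid S^{k-1})-H(X_k\mid S^{k-1})=I(A_k;X_k+A_k,S^{k-1})\ge J_\lambda(p_k).$$

Define $\Delta_k=H(X_{k+1}-W_k\mid S^k)-H(X_{k+1}\mid S^k)$. The remaining entropies telescope, and $H(X_{T+1})\le H(G)+\log(T+1)$. By convexity of $J_\lambda$,

$$\frac1TI(A^T;S^T)\ge J_\lambda\Big(\frac1T\sum_kp_k\Big)-\frac1T\sum_k\Delta_k-\frac{\log(T+1)}T.\tag{14}$$

The averaged law is that of $G$ plus the backlog at a uniformly random slot.

*Proof of (9).* Take $G=0$. With $w_k=\mathbf E[W_k]$ and $s_k=\mathbf E[S_k]$,

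$$\Delta_k\le H(W_k\mid S_k)\le w_k\log(es_k/w_k).$$

The right side is jointly concave in $(w_k,s_k)$. Average it, and pass to the limit in (14) using Lemma 1.

*Proof of (10).* Take $G=G_\theta$. The conditional law $f(\cdot\mid S^k)$ of $X_{k+1}$ is a mixture of shifts of the law of $G_\theta$. Its logarithm is therefore $\theta$-Lipschitz. By Gibbs' inequality,

$$H(X_{k+1}-W_k\mid S^k)\le-\mathbf E[\log f(X_{k+1}-W_k\mid S^k)]\le H(X_{k+1}\mid S^k)+\theta\,\mathbf E[W_k].$$

So $\Delta_k\le\theta\,\mathbf E[W_k]$. Apply Lemma 4 in (14).

*Proof of (11).* For $\alpha,s\in\mathbf R^\tau$, put

$$g(\alpha,s)=\max_{0\le j\le\tau}\sum_{t\le j}(\alpha_t-s_t).$$

Let $\bar g(s)$ be its mean when the $\alpha_t$ are independent Bernoulli variables with mean $\lambda$. The function $\bar g$ is convex and non-increasing.

For fixed $s$, the Doob martingale of $g$ has increments $(\alpha_t-\lambda)u_t$, with predictable $u_t\in[0,1]$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

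$$\log\mathbf E\big[e^{\beta(\bar g(s)-g(\alpha,s))}\big]\le\tau v\beta^2,\qquad0<\beta\le1.$$

For $k\ge\tau$, let $\alpha^{(k)}$ and $s^{(k)}$ list the arrivals and service in slots $k,k-1,\dots,k-\tau+1$. By (4) and the Donsker–Varadhan inequality,

$$\mathbf E[Q_{k+1}]\ge\mathbf E[\bar g(s^{(k)})]-\frac{I(\alpha^{(k)};s^{(k)})}\beta-\tau v\beta.$$

The windows split into $\tau$ families of disjoint windows. Within each family, independence of the arrivals bounds the sum of the mutual informations by $I(A^T;S^T)$. Each coordinate of $\mathbf E[s^{(k)}]$ has limiting average $\mu\le\lambda+d$. Averaging over $k$ and applying Jensen's inequality gives

$$q\ge\bar g((\lambda+d)\mathbf 1)-\tau(R/\beta+v\beta).$$

If $R\le v$, optimizing over $\beta$ gives

$$q\ge\bar g((\lambda+d)\mathbf 1)-2\tau\sqrt{vR}.\tag{15}$$

If $R>v$, (15) is trivial, because $\bar g((\lambda+d)\mathbf 1)\le\tau\,\mathbf E[(A-\lambda)^+]=\tau v$.

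We may assume $d\le2v$, since otherwise the right side of (11) is negative. Let $U_j$ be the random walk with increments $A_j-\lambda$, and put

$$M=\sup_{j\ge0}(U_j-dj),\qquad M'=\sup_{j\ge0}(U_j-dj/2).$$

Restricting the first supremum to $j\le\tau$ reduces it by at most $[M'-d\tau/2]^+$. With $\beta=d/(2v)$, the process $e^{\beta(U_j-dj/2)}$ is a supermartingale, so $\mathrm{Prob}(M'>z)\le e^{-\beta z}$. By (1),

$$\bar g((\lambda+d)\mathbf 1)\ge\frac v{2d}-\frac12-\frac{2v}de^{-d^2\tau/(4v)}.$$

Substitute this in (15). ∎

### E. Proof of Lemma 3

Suppose $X_k$ has law $p$ and is independent of $Z^{k-1}$. The release rule gives

$$\mathrm{Prob}(X_{k+1}=y,\ Z_k=1\mid Z^{k-1})=\lambda p(y),$$

$$\mathrm{Prob}(X_{k+1}=y,\ Z_k=0\mid Z^{k-1})=(1-\lambda)p(y).$$

By induction, every $X_k$ has law $p$, and the requests have the same joint law as the arrivals.

Let $\tilde Q_1=0$ and $\tilde Q_{k+1}=[\tilde Q_k+Z_k-S_k]^+$. This is the backlog process of $\pi$. Since $X_{k+1}\ge0$, induction gives $Q_k\le X_k+\tilde Q_k$, which proves the backlog bound.

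For one flow, the pair $(X_k+A_k,Z_k)$ has the same law as $(X_k+A_k,A_k)$. Therefore

$$I(X_1,A^T;Z^T)=\sum_{k\le T}\big[H(Z_k)-H(Z_k\mid X_k+A_k)\big]=TJ_\lambda(p).\tag{16}$$

Sum over the independent flows and use data processing. If $\pi$ ignores a flow, set $Z=A$ for it. The schedules then depend only on the requests of the other flows and on the seed of $\pi$.

For the implementation, divide time into blocks of $\tau$ slots. At the end of a block, each node simulates the channel from its initial counters and its arrivals in the block to its requests in the block, using a fresh part of the seed. By (16), this channel carries information $\tau F$, and (2) gives the feedback rate. The scheduler gives $Z_{k-\tau}$ to $\pi$ in slot $k$. The preceding induction then includes the requests of the last $\tau$ slots, whose mean is at most $\lambda_i\tau$. ∎

### F. Running a policy on synthetic arrivals

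Suppose Assumption 1 holds. Fix positive integers $h,g$ and $\ell>hg$. Let $\delta\succeq\epsilon\nu/2$ satisfy $\lambda+\delta\in\Lambda$. Let $\tau$ be a multiple of $\ell$ with $\tau\max_i\delta_i=o(1/\epsilon)$. In particular, $\tau=o(\epsilon^{-2})$.

Divide time into frames of $\ell$ slots and blocks of $\tau$ slots. In the first $hg$ slots of each frame, a given policy $\pi$ makes $g$ decisions, each of which is used $h$ times. The other slots are *reserved*, and run the credit rule at rate $\lambda+\delta$.

The policy $\pi$ receives synthetic arrivals. After block $j$, the scheduler draws for each flow a count with law $\mathrm{Bin}(\tau g/\ell,\lambda_i)$. The draw may depend on the real count of that flow in block $j$, through a fixed coupling and fresh randomness. This many arrivals are placed on a uniformly random subset of the $\tau g/\ell$ decisions in block $j+1$. Block 1 uses an independent count. The synthetic arrivals are therefore independent Bernoulli variables with the correct means.

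For one flow, let $\xi_j$ be the centered real count in block $j$. Let $\zeta_j$ be $h$ times the centered count drawn after it, and put $\gamma=\tau\delta(1-hg/\ell)$.

**Lemma 5.** *Uniformly in $\pi$, the backlog of the flow is at most*

$$h\,q(\pi)+\frac{\mathbf E[(\xi_1-\zeta_1)^2]}\gamma+o(1/\epsilon).$$

*Proof.* Set $\tilde A_k=\lambda$ in reserved slots. In other slots, let $\tilde A_k$ be the synthetic arrival of the current decision. The sum of $\tilde A-\lambda$ over block $j$ is $\zeta_{j-1}$.

Let $Y_j$ be the largest absolute partial sum of $A-\lambda$ in block $j$, plus that of $\tilde A-\lambda$. Doob's inequality gives $\mathbf E[Y_j^4]=O(\tau^2)$.

Consider an interval that starts in block $j-m$ and ends at slot $k$ in block $j$. Let $\tilde Q$ be the current backlog of $\pi$. Over this interval:

- The sum of $A-\tilde A$ is at most $\sum_{t=j-m}^{j-1}(\xi_t-\zeta_t)+2Y_j+2Y_{j-m}$.
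- The sum of $\tilde A-S$ over unreserved slots is at most $h\tilde Q+O(1)$, by (4).
- The sum of $\tilde A-S$ over reserved slots is at most $-(m-1)\gamma+2(n+1)$.

Hence, by (4),

$$\begin{aligned}Q_{k+1}\le{}&h\tilde Q+\max_m\Big[\sum_{t=j-m}^{j-1}(\xi_t-\zeta_t)-\frac{m\gamma}2\Big]\\&+\max_m\Big[2Y_{j-m}-\frac{m\gamma}2\Big]+2Y_j+\gamma+O(1).\end{aligned}$$

The time average of $\mathbf E[\tilde Q]$ is at most $q(\pi)+g$, since $\tilde Q$ changes by at most $g$ within a frame. The differences $\xi_t-\zeta_t$ are i.i.d. and centered. By (1), the first maximum has mean at most $\mathbf E[(\xi_1-\zeta_1)^2]/\gamma$.

By a union bound, the second maximum exceeds $z>0$ with probability

$$O\Big(\tau^2\sum_{m\ge0}(z+m\gamma/2)^{-4}\Big)=O\big(\tau^2z^{-4}+\tau^2\gamma^{-1}z^{-3}\big).$$

Its mean is thus $O(\sqrt\tau+(\tau^2/\gamma)^{1/3})$. This is $o(1/\epsilon)$, because $\tau^2/\gamma=O(\tau/\epsilon)$. The remaining terms also have mean $o(1/\epsilon)$. ∎

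### G. Proof of Theorem 1

*(a)* We may assume that the costs are finite. Fix a small $\eta>0$, and then a large $K$. Apply (11) with $d_i=\max(\delta_i,\eta\epsilon)$ and $\tau=\lceil K/\epsilon^2\rceil$. Since $4v_i\le1$ and $R_i=o(\epsilon^2)$,

$$C(\pi_\epsilon)\ge(1-4e^{-\eta^2K})\sum_i\frac{c_iv_i}{2d_i}-o(1/\epsilon).$$

If $d=\delta$, the sum is at least $B$ by (6). Otherwise, one term equals $c_iv_i/(2\eta\epsilon)$. This exceeds $B=O(1/\epsilon)$ when $\eta$ is small enough. Let $K\to\infty$.

*(b)* Fix $\ell\ge2$, and use Lemma 5 with $h=1$, $g=\ell-1$ and $\delta=\epsilon\nu$. Choose $\tau\to\infty$ with $\tau\epsilon^2\to0$ and $\tau R_\epsilon\to\infty$.

Fix a finite partition of the real line into intervals. After each block, a queue reports the interval that contains $\xi/\sqrt{\tau v}$. Let $P_1,P_2,\dots$ be the probabilities of the intervals, in increasing order of position. On receiving report $t$, the scheduler draws $u$ uniformly between $\sum_{s<t}P_s$ and $\sum_{s\le t}P_s$. It takes the $u$-quantile of the required binomial law as its count. Since $u$ is uniform on $(0,1)$, the count has exactly that law.

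By the central limit theorem, $(\xi,\zeta)/\sqrt{\tau v}$ converges in law to $(V,\sqrt{1-1/\ell}\,V')$. Here $V$ is standard normal, and $V'$ is a fresh normal draw conditioned on the interval of $V$. Fourth moments are bounded, so second moments converge.

We have $1-\sqrt{1-1/\ell}<1/\ell$. A sufficiently fine partition, depending only on $\ell$, therefore gives $\mathbf E[(\xi-\zeta)^2]\le\tau v/\ell^2$ for small $\epsilon$. Since $\gamma=\tau\epsilon\nu/\ell$ and $v\le\nu$, Lemma 5 gives

$$q_i(\pi'_\epsilon)\le q_i(\pi_\epsilon)+\frac1{\ell\epsilon}+o(1/\epsilon).$$

For fixed $\ell$, the feedback rate is $O(1/\tau)=o(R_\epsilon)$. Let $\ell\to\infty$ sufficiently slowly. ∎

### H. Proof of Theorem 2

*Lower bound.* Clearly $C_R\ge C^\star$. For a policy with finite cost, take $\delta_i$ and $R_i$ from Lemma 2, and put $\psi_i=v_i/(\delta_i+\sqrt{v_iR_i})$.

Let $\psi$ be finite with $360\le\psi\le\psi_i$. Then $\delta_i\le v_i/\psi$ and $R_i\le v_i/\psi^2$. Using $\theta=30/\psi\le1/12$ in (10) gives

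$$q_i\ge\psi\Big(\sqrt{\frac{11\kappa}{12\cdot31}}-\frac16\Big)\ge\frac\psi6.$$

Thus $q_i\ge\psi_i/6-60$ in all cases, and $C_R\ge\Psi(R)/6-60\sum_ic_i$.

*Upper bound.* Let $(\delta_i,R_i)$ attain $\Psi(R)$, and define $\psi_i$ as above. Call a flow *observed* if $\sqrt{v_iR_i}\ge\delta_i$. Take a policy with cost at most $C^\star+1$. Apply Lemma 5 with

$$h=2,\qquad g=1,\qquad\ell=4,\qquad\tau=4\lceil\epsilon^{-1/2}\rceil,$$

and with spare rate $(\delta+\epsilon\nu)/2$, which is feasible by convexity. Then $\gamma_i=\tau(\delta_i+\epsilon\nu_i)/4$, and both $\xi$ and $\zeta$ have variance $\tau v_i$.

For an unobserved flow, draw the synthetic counts independently of the arrivals. The middle term of Lemma 5 is

$$2\tau v_i/\gamma_i\le8v_i/\delta_i\le16\psi_i.$$

For an observed flow, use the quantile coupling of the two counts. Both normalized quantile functions converge in $L^2$ to the normal quantile function. Hence $\mathbf E[(\xi-\zeta)^2]=o(\tau)$, and the middle term is $o(1/\epsilon)$.

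The resulting policy ignores the unobserved flows. Apply Lemma 3 to the observed ones, with

$$x_i=2\sqrt{v_i/R_i}+\epsilon^{-1/2}\le4\psi_i+o(1/\epsilon).$$

Since $\kappa<4$, Lemma 1(a) gives $\Phi_{\lambda_i}(x_i)\le4v_i/x_i^2\le R_i$ for small $\epsilon$. The information rate is at most $R$, and summing the backlogs proves the bound. ∎

### I. Proof of Theorem 3

For the upper bound, let $\eta=\max_iq_i(\pi)/x_i\to0$ for the policies in (i). Apply Lemma 3 with counter means at most $(1-\eta)x_i$, and use Lemma 1(a).

For the lower bound, fix $K$ and use (10) with $\theta=K/x_i$ for flow $i$. Every policy that meets the targets satisfies

$$R(\pi)\ge\frac{(1-o(1))\kappa}{(1+5/K)^2}\sum_i\frac{v_i}{x_i^2}-K\sum_i\frac{\delta_i}{x_i}.$$

The last term is negligible by (ii). Let $K\to\infty$. ∎

### J. Proof of Theorem 4

Write $\lambda=(1-\epsilon)/N$, so that $v\le1/N$ and $Nv\to1$. Let $\bar q,\bar\delta,\bar R$ be averages over the $N^2$ flows. The mean delay is $N\bar q/(1-\epsilon)$. In Lemma 2, we have $\bar\delta\le\epsilon/N$ and $\bar R\le b/N$.

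*The case $b/\epsilon^2\to0$.* Cycling through the $N$ cyclic permutations serves each flow at least $j/N-1$ times in any $j$ slots. By (1), this gives $\bar q\le1/(2\epsilon)+1$ without feedback.

Conversely, use (11) with $d_i=\delta_i+\eta\epsilon/N$ and $\tau=\lceil KN/\epsilon^2\rceil$, where $K$ is large. Jensen's inequality gives

$$\bar q\ge\big(1-4e^{-\eta^2K/4}\big)\frac{Nv}{2(1+\eta)\epsilon}-\frac{2\tau\sqrt b}N-\frac12.$$

The last two terms are $o(1/\epsilon)$. Let $K\to\infty$, and then $\eta\to0$.

*Lower bound for $b/\epsilon^2\to\infty$.* By passing to subsequences, assume $b\to b_0$. If $b_0>0$, averaging (9) gives

$$b\ge N\Phi_\lambda(\bar q)-\epsilon\log(e/\epsilon).$$

If $\bar q\le x<\varphi^{-1}(b_0)$ along a subsequence, Lemma 1(b) would give $b_0\ge\varphi(x)>b_0$. Hence $\liminf\bar q\ge\varphi^{-1}(b_0)$.

If $b_0=0$, average (10) with $\theta=K\sqrt b$:

$$b\ge\frac{(1-o(1))\kappa}{(\bar q+5/(K\sqrt b))^2}-K\epsilon\sqrt b.$$

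The last term is $o(b)$. Letting $K\to\infty$ gives $\bar q\ge(1-o(1))\sqrt{\kappa/b}$, and $\sqrt{\kappa/b}\sim\varphi^{-1}(b)$.

*Upper bound for $b/\epsilon^2\to\infty$.* We first obtain a full-information policy with $\bar q=o(1)$, using batching as in [4]. Collect the arrivals of $m$ slots into a batch, and serve completed batches in order. By König's edge-coloring theorem, a batch takes $\Gamma$ slots, where $\Gamma$ is its largest packet count at any port.

For $m\ge\log N$, Bernstein's inequality and a union bound give

$$\mathbf E[(\Gamma-(1-\epsilon)m)^2]\le C_0m\log N$$

with an absolute constant $C_0\ge1$. Take $m=\lceil4C_0\epsilon^{-2}\log N\rceil$. Then $\mathbf E[\Gamma]\le(1-\epsilon/2)m$ and $\mathrm{Var}(\Gamma)\le\epsilon^2m^2/4$. By (1), the time $w$ that a completed batch waits has mean $O(m)$, and it is independent of that batch's $\Gamma$.

The batch has at most $N\Gamma$ packets, each of which stays at most $m+w+\Gamma$ slots. The mean total backlog is therefore $O(Nm)$. Relabeling the ports at random at the start makes all flows symmetric. Hence $\bar q=O(m/N)=o(1)$.

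Now fix $\eta>0$. Apply Lemma 3 to this policy, with input ports as nodes, and

$$x=(1+\eta)\varphi^{-1}(b),\qquad\tau=\lceil\epsilon^{-2}\rceil.$$

Since $b$ is bounded, Lemma 1(b) gives a constant $\eta'>0$ such that

$$F=N\Phi_\lambda(x)\le\varphi(x)\le(1-\eta')b.$$

The coding overhead is $o(b)$, because $\tau b\to\infty$. Each port therefore meets its budget for large $N$. The additional backlog $\lambda\tau$ tends to zero, while $\varphi^{-1}(b)$ is bounded away from zero. Thus

$$\bar q\le(1+\eta+o(1))\,\varphi^{-1}(b).$$

Let $\eta\to0$. ∎
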